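# The Set of Points Where an Atom Slows Down Density Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let a probability measure on $\mathbb R^d$ consist of an $s$-Hölder density and finitely many atoms at known points. It is observed with an additive error of known density, whose characteristic function has modulus of order $(1+|t|)^{-\beta}$, with $0<\beta<d$. We show that one atom can slow down the estimation of the density at points far away from it. For $0<\gamma\le d-\beta$, the points where the minimax exponent falls from $s/(2s+2\beta+d)$ to $s/(2s+2\beta+d+\gamma)$ or below form a set of Hausdorff dimension at most $\min\{d-\gamma,\,2(d-\beta-\gamma)\}$. We construct a single symmetric error law that attains this bound for every $\gamma$, in every ball. We also find the worst exponent of the local $L^p$ risk over these error laws. It has three regimes in $p$ if $\beta<d/2$, and two otherwise.

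*Keywords: deconvolution; mixed measure; minimax lower bound; Hausdorff dimension*

## I. INTRODUCTION

Let $X$ be a random vector of $\mathbb R^d$ with law

$$d\mu=f(x)\,dx+\sum_{m=1}^q a_m\delta_{\lambda_m}. \tag{1}$$

The number $q\ge1$ and the distinct jump points $\lambda_m$ are fixed and known. The amplitudes $a_m\ge0$ and the function $f\ge0$, of smoothness $s$, are unknown. We observe $n$ independent copies $Y_i$ of $X+\varepsilon$. The error $\varepsilon$ is independent of $X$ and has a known density $h$, whose characteristic function $\Phi_h$ satisfies $|\Phi_h(t)|\asymp(1+|t|)^{-\beta}$. Put

$$\kappa=2s+2\beta+d .$$

Without atoms, the classical rate for $f(x)$ is $n^{-s/\kappa}$; see Fan [2] for $d=1$.

Filali and Sabre [1] study (1) for $d=1$ and $s=2$. Outside a neighborhood of the jump points they obtain the classical rate, and the atoms only multiply their variance bound by $1+\sum a_m$. Their variance calculation bounds $h$ by a constant, and the only range they state for $\beta$ is $\beta\ge1$. One atom is treated by van Es, Gugushvili and Spreij [3] and by Lee et al. [5], and several atoms in [6]. The closest minimax result is that of Gugushvili, van Es and Spreij [4]: when $\Phi_h$ is integrable, an atom does not change the $L^2$ rate for $f$. Mynbaev, Martins-Filho and Brown [7] allow every $\beta>0$, and give upper bounds for the distribution function and its jumps.

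Our goal is to determine how far the conclusion of [1] extends. For $\beta\ge d$ the atoms cost at most a logarithm. For $\beta<d$ we obtain the following results.

- For $0<\gamma\le d-\beta$, the exponent can fall to $s/(\kappa+\gamma)$ only on a set of Hausdorff dimension at most
$$D(\gamma)=\min\{d-\gamma,\ 2(d-\beta-\gamma)\},$$
and it never falls below $s/(\kappa+d-\beta)$ (Theorem 1).
- One error law attains this dimension for all $\gamma$, in every ball. With rates understood along subsequences, so does a Baire-generic law in the symmetric class defined in Section II (Theorem 2). Removing a neighborhood of the jump points therefore does not restore the classical rate, for any estimator.
- These Lebesgue-null sets affect the $L^p$ risk on a ball for large $p$, and we compute its worst exponent over the error laws (Theorem 3).

The motivation is the glare of a point source in an image. An atom adds $a_mh(\cdot-\lambda_m)$ to the density of the observations. The mean of this contribution can be subtracted, but its sampling noise remains, and it hides $f$ where $h(\cdot-\lambda_m)$ is large. The range $\beta<d$ includes variance-gamma errors of small shape on the line, and isotropic Laplace errors for $d\ge3$.

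Rates that depend on the point are known in regression with a degenerate design (Gaïffas [8]). Diophantine conditions enter boxcar deconvolution through near zeros of the Fourier coefficients (Johnstone and Raimondo [9]), which our hypotheses exclude. Our covering and Baire arguments follow ideas from multifractal analysis (Jaffard [10], Bayart and Heurteaux [11]). Our constructions adapt those of Salem [12] and Kaufman [13]. We know of no earlier determination of the dimension spectrum of minimax rates in deconvolution.

Section II bounds the risk at one point from above and below. Section III measures the set of slow points and gives explicit examples. Section IV treats the integrated risk.

## II. ESTIMATION OF THE DENSITY AT ONE POINT

Fix $s,L>0$ and $0<\beta<d$. The norm $\|f\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $k=\lceil s\rceil-1$ and of the $(s-k)$-Hölder seminorms of those of order $k$. Let $\mathcal M$ be the set of probability measures (1) with $\|f\|_{C^s}\le L$. Define the minimax risk and the *loss index* at $x$ by

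$$R_n(x)=\inf_T\sup_{\mu\in\mathcal M}\big(E|T-f(x)|^2\big)^{1/2},\qquad I(x)=\inf\big\{\gamma\ge0:\ R_n(x)=O(n^{-s/(\kappa+\gamma)})\big\}.$$

Write $\Phi_v(t)=\int e^{it\cdot y}v(y)\,dy$, and likewise for measures. The positive constants $c,C$ do not depend on $n$, on $\mu$ or on the bandwidth $b\in(0,1]$. We use two hypotheses:

a) $c(1+|t|)^{-\beta}\le|\Phi_h(t)|\le C(1+|t|)^{-\beta}$ for all $t$.

b) $h$ is even, $\Phi_h\in C^{d+1}$, and
$$\|h\|_*:=\|h\|_1+\max_{|\alpha|\le d+1}\ \sup_t\,(1+|t|)^\beta|\partial^\alpha\Phi_h(t)|<\infty.$$

The upper bounds use only a). Let $\mathcal H$ be the set of densities satisfying both. It is open in the complete metric space of even densities of finite norm $\|\cdot\|_*$, so it is a Baire space. It contains the density $\Lambda_\beta$ with characteristic function $(1+|t|^2)^{-\beta/2}$, which satisfies $\Lambda_\beta(y)\asymp|y|^{\beta-d}$ near $0$ [15, Ch. V].

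### A. Kernel Estimate

Take real radial Schwartz functions $K,J$ with Fourier transforms supported in the unit ball, such that $\Phi_K=1$ and $\Phi_J=0$ near the origin, and $J(0)=1$. Let $W_b^K$ have Fourier transform $\Phi_K(bt)/\Phi_h(t)$, and define $W_b^J$ in the same way. As in [3] and [5], we subtract an estimate of the discrete part:

$$\hat f_b(x)=\frac1n\sum_{i=1}^n\Big[W_b^K(x-Y_i)-\sum_{m=1}^qK\Big(\frac{x-\lambda_m}b\Big)W_b^J(\lambda_m-Y_i)\Big].$$

The variance due to the atoms is measured by the continuous nonnegative function

$$G_b(x)=\sum_{m=1}^q\Big[b^{2\beta+d}\big((W_b^K)^2*h\big)(x-\lambda_m)+b^{\beta-d}K^2\Big(\frac{x-\lambda_m}{b}\Big)\Big].$$

**Lemma 1** *Under a),*

$$|\Phi_{G_b}(t)|\le C(1+|t|)^{-\beta}\,1_{\{|t|\le2/b\}},\qquad \|G_b\|_1\le C,\qquad\|G_b\|_\infty\le Cb^{\beta-d}. \tag{2}$$

*For each $p\ge1$, uniformly in $x$, the condition*

$$1+G_b(x)\le nb^\kappa \tag{3}$$

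*implies $\sup_{\mathcal M}E|\hat f_b(x)-f(x)|^p\le Cb^{sp}$.*

*Proof:* Both kernels $W$ are real and satisfy $\|W\|_\infty\le Cb^{-\beta-d}$ and $\|W\|_2^2\le Cb^{-2\beta-d}$. The transform of $W^2$ is bounded by $\|W\|_2^2$ and vanishes for $|t|>2/b$. The transform of $b^{\beta-d}K^2(\cdot/b)$ is $O(b^\beta)$ and also vanishes there. This gives the first bound in (2). The other two follow from positivity and Fourier inversion. In the same way,
$$\|(W_b^J)^2*h\|_\infty\le Cb^{-2\beta-d}\,b^{\beta-d}.$$

Put $K_b=b^{-d}K(\cdot/b)$ and $J_b=b^{-d}J(\cdot/b)$. Since $J(0)=1$, the terms $a_mK_b(x-\lambda_m)$ cancel in the mean, leaving

$$E\hat f_b(x)=K_b*f(x)-\sum_mK\Big(\frac{x-\lambda_m}b\Big)\Big[J_b*f(\lambda_m)+\sum_{l\ne m}a_lJ_b(\lambda_m-\lambda_l)\Big].$$

By Taylor's formula, the vanishing moments and the decay of $J$, this is $f(x)+O(b^s)$.

Each summand of $\hat f_b(x)$ is bounded by $A=Cb^{-\beta-d}$. Since $f*h\le L$, its second moment is at most $v=Cb^{-2\beta-d}(1+G_b(x))$. Under (3) we have $v/n\le Cb^{2s}$ and $A/n\le Cb^s$. For $p\ge2$, Rosenthal's inequality bounds the centered $p$-th moment by
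$$C\big[(v/n)^{p/2}+(v/n)(A/n)^{p-2}\big]\le Cb^{sp}.$$
Jensen's inequality covers $p<2$. ∎

Without atoms, the same proof with $G_b=0$ gives the rate $n^{-s/\kappa}$ at every point and for every $p$. For $\beta\ge d$, Fourier inversion gives $\|W^2*h\|_\infty\le Cb^{-2\beta-d}\log(2/b)$, so the atoms then cost at most a logarithm.

### B. Lower Bound

The lower bound depends on a local harmonic mean of $1+h$:

$$M_b(x)=\Big(b^{-d}\int_{B(x,b)}\frac{dy}{1+h(y-\lambda_1)}\Big)^{-1}\ \ge c .$$

**Lemma 2** *Let $h\in\mathcal H$. Uniformly for $x$ in a bounded set, $nb^\kappa\le M_b(x)$ implies $R_n(x)\ge cb^s$.*

*Proof:* Let $\psi=-\Delta(\phi*\phi)$, where $\phi\ne0$ is smooth, real, even and supported in $B(0,1/2)$. Then $\Phi_\psi\ge0$ and $\Phi_\psi(0)=0$. Define $g$, which depends on $b$, by

$$\Phi_g(t)=b^{s+\beta+d}\,\Phi_\psi(bt)/\Phi_h(t).$$

By a) and b), $\Phi_h$ is positive and the derivatives of $1/\Phi_h$ up to order $d+1$ are $O((1+|t|)^\beta)$. Hence, for each multi-index $\alpha$, the derivatives of $t^\alpha\Phi_g(t)$ up to that order are bounded by $Cb^{s+d-|\alpha|}(1+b|t|)^{-d-1}$. Fourier inversion and Plancherel's formula give

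$$\big\|(1+|y|)^{d+1}\partial^\alpha g\big\|_\infty\le Cb^{s-|\alpha|},\qquad\big\|(1+|y|)^{d+1}\partial^\alpha g\big\|_2\le Cb^{s+d/2-|\alpha|}. \tag{4}$$

The first bound, for $|\alpha|\le\lceil s\rceil$, implies $\|g\|_{C^s}\le C$. Moreover

$$\int g=0,\qquad g*h=b^{s+\beta}\psi(\cdot/b),\qquad g(0)\ge cb^s\int|t|^\beta\Phi_\psi(t)\,dt\ge cb^s .$$

Let $f_0=c_0(1+|y|^2)^{-(2d+1)/4}$, with $c_0$ so small that $\|f_0\|_{C^s}\le L/2$ and $\int f_0\le1/2$. Complete $f_0$ to a probability measure $\mu_0$ by equal atoms at the $\lambda_m$. Call $u$ *admissible* if $\int u=0$, $|u|\le f_0/2$ and $\|u\|_{C^s}\le L/2$. In that case $\mu_0+u\,dx\in\mathcal M$, and the corresponding density of $Y_1$ is at least $c(1+h(\cdot-\lambda_1))$ on bounded sets.

Suppose that two admissible functions differ by $\rho\,g(\cdot-x)$. The two densities of $Y_1$ then differ only on $B(x,b)$, and their $\chi^2$ divergence is at most

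$$C\rho^2b^\kappa/M_b(x). \tag{5}$$

If (5) is at most $1/n$, the laws of the two samples have $\chi^2$ divergence at most $e-1$. Le Cam's two-point argument [14, Ch. 2] then gives, for any seminorm, any $p\ge1$ and any estimator, a sum of the two $p$-th power risks of at least

$$c\,\|\rho\, g(\cdot-x)\|^p. \tag{6}$$

By (4), $\rho g(\cdot-x)$ is admissible for a small constant $\rho$. Compare it with $u=0$, using the absolute value at $x$ as seminorm. ∎

## III. DIMENSION OF THE SET OF SLOW POINTS

### A. A Bound for Every Error Law

**Theorem 1** *Under a), $\sup_xR_n(x)\le Cn^{-s/(\kappa+d-\beta)}$, and*

$$\dim_H\{x:\ I(x)\ge\gamma\}\le D(\gamma)\qquad\text{for }0<\gamma\le d-\beta .$$

*In particular $I(x)=0$ almost everywhere.*

*Proof:* The first assertion follows from Lemma 1 with $b=Cn^{-1/(\kappa+d-\beta)}$.

Fix $0<\gamma<d-\beta$ and put $F_j=\{G_{2^{-j}}>2^{j\gamma}\}$. If $x$ lies in only finitely many $F_j$, then for large $n$ condition (3) holds for a dyadic $b\asymp n^{-1/(\kappa+\gamma)}$. Hence $\{I>\gamma\}\subset\limsup F_j$. Since $D$ is continuous, it suffices to prove $\dim_H\limsup F_j\le D(\gamma)$.

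Let $\mathcal D_i$ be the family of dyadic cubes of side $2^{-i}$. If $\Phi_v$ vanishes for $|t|>2^{i+1}$, then

$$\sum_{Q\in\mathcal D_i}\sup_Q|v|^p\le C2^{id}\|v\|_p^p,\qquad p=1,2. \tag{7}$$

To see this, write $v=v*2^{id}\varphi(2^i\cdot)$ with $\varphi$ Schwartz and $\Phi_\varphi=1$ on $B(0,2)$, apply Jensen's inequality, and sum over $Q$.

By (2) and (7) with $p=1$, the set $F_j$ meets at most $C2^{j(d-\gamma)}$ cubes of $\mathcal D_j$. So the dimension is at most $d-\gamma$.

For the second bound, write $G_{2^{-j}}=\sum_{i=0}^jv_i$, where $v_i$ contains the frequencies $2^i<|t|\le2^{i+1}$ (and $v_0$ all of $|t|\le2$). By (2), $\|v_i\|_2^2\le C2^{i(d-2\beta)}$. At each point of $F_j$, some $|v_i|$ exceeds $2^{j\gamma}/(j+1)$. By (7), this happens in at most
$$C(j+1)^2\,2^{2i(d-\beta)-2j\gamma}$$
cubes of $\mathcal D_i$. Take $2(d-\beta-\gamma)<\theta<2(d-\beta)$. The $\theta$-th powers of the sides of these cubes, over all $i\le j$, sum to at most
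$$C(j+1)^3\,2^{j(2(d-\beta-\gamma)-\theta)}.$$
This is summable in $j$, so $\dim_H\limsup F_j\le\theta$. ∎

### B. Error Laws That Attain the Bound

Put $r_k=2^{-k^2}$ and $\Gamma(\theta)=d-\theta-(\beta-\theta/2)_+$. Then $\Gamma(D(\gamma))=\gamma$ for $0<\gamma\le d-\beta$. Fix a dense sequence $(z_j)$ in $\mathbb R^d$.

Fix also an even, strictly positive Schwartz density $\chi$ with $\Phi_\chi$ supported in the unit ball. One is obtained by convolving a Gaussian with the square of a real even band-limited Schwartz function. Write $\chi_r=r^{-d}\chi(\cdot/r)$. If $S=\sum_{N\in\mathbb Z^d}c_Ne^{2\pi iN\cdot y}$ is a nonnegative trigonometric polynomial, then

$$\|\chi S\|_*\le C\sup_N\,(1+|N|)^\beta|c_N| . \tag{8}$$

Indeed, the terms of $\Phi_{\chi S}=\sum c_N\Phi_\chi(\cdot+2\pi N)$ have disjoint supports, and $\|\chi S\|_1=c_0$.

**Lemma 3** *There are probability measures $\nu_\theta$ with compact supports $E_\theta$, for $0\le\theta\le d$, and even functions $H_k\ge0$, for $k\ge1$, such that:*

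1) *$\Phi_{H_k}$ has compact support and $\|H_k\|_*\le C2^{-k}$.*
2) *For fixed $j$ and $\theta$, $H_k\ge r_k^{-\Gamma(\theta)+o(1)}$ uniformly on the $r_k$-neighborhood of $z_j+E_\theta$.*
3) *As $r\to0$, $\sum_Q\nu_\theta(Q)^2\le r^{\theta-o(1)}$, where $Q$ runs over the grid cubes of side $r$. Sets of Hausdorff dimension less than $\theta$ are $\nu_\theta$-null.*

*Proof:* For integers $i\ge1$ and $w\ge0$, draw $2^w$ independent uniform points in $[0,r_{i-1}]^d$. By Hoeffding's inequality and a union bound over $N$, we can fix a realization whose empirical measure $\sigma_{i,w}$ satisfies

$$|\Phi_{\sigma_{i,w}}(2\pi N)|\le\frac{C}{r_{i-1}|N|}+C2^{-w/2}\sqrt{\log(2+|N|)}\qquad(N\in\mathbb Z^d\setminus\{0\}).$$

Here the first term bounds the mean, and $C$ depends only on $d$.

Put $w_i=\lfloor(2i-1)\theta\rfloor$, so that $\theta k^2-k\le w_1+\dots+w_k\le\theta k^2$. Let
$$\nu_{\theta,k}=\sigma_{1,w_1}*\dots*\sigma_{k,w_k},$$
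and let $\nu_\theta=\nu_{\theta,\infty}$ be the infinite convolution. Its support $E_\theta$ lies in $[0,2]^d$.

For $N\neq0$ set $l=\lfloor\sqrt{\log_2|N|}\rfloor$. If $i\le l-d$, then $r_{i-1}|N|\ge2^{2di}\ge2^{w_i/2}$, so the $i$-th factor of the transform has modulus at most $C(l+1)2^{-w_i/2}$. We multiply these bounds, bound the other factors by $1$, and use $|N|<2^{(l+1)^2}$. Uniformly in $\theta$, this gives

$$|\Phi_{\nu_{\theta,k}}(2\pi N)|\le(l+2)^{C(l+1)}\,|N|^{-\theta/2}\qquad(l\le k\le\infty). \tag{9}$$

The first factor on the right is $|N|^{o(1)}$.

Each $w_i$ is nondecreasing in $\theta$, so the tuple $(w_1,\dots,w_k)$ takes at most $dk^2+1$ values. Let $\Theta_k$ contain one $\theta$ for each of them. Define

$$S_k(y)=2^{-k^{3/2}}\sum_{j\le k}\ \sum_{\theta\in\Theta_k}r_k^{(\beta-\theta/2)_+}\sum_{z\in\mathbb Z^d}(\chi_{r_k}*\nu_{\theta,k})(y-z_j-z),$$

$$H_k(y)=\chi(y)\,\big(S_k(y)+S_k(-y)\big).$$

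1) The Fourier coefficients of $S_k$ vanish for $|N|>1/r_k$. For $1\le|N|\le1/r_k$, we have $l\le k$ and $r_k^{(\beta-\theta/2)_+}|N|^{-\theta/2}\le|N|^{-\beta}$. By (9), the coefficient has modulus at most
$$2^{-k^{3/2}}k(dk^2+1)(k+2)^{C(k+1)}|N|^{-\beta}\le C2^{-k}|N|^{-\beta}.$$
The constant coefficient is also $O(2^{-k})$. Now apply (8).

2) Let $k\ge j$, and let $\theta'\in\Theta_k$ have the same tuple as $\theta$. Then $\nu_{\theta',k}=\nu_{\theta,k}$ and $|\theta-\theta'|\le1/k$. Every point of $E_\theta$ is within $2\sqrt d\,r_k$ of an atom of $\nu_{\theta,k}$, and each atom has mass at least $r_k^\theta$. Since $\chi$ is bounded below on bounded sets, on the stated neighborhood we have
$$H_k\ge c\,2^{-k^{3/2}}\,r_k^{(\beta-\theta/2)_++1/k}\,r_k^{\theta-d}=r_k^{-\Gamma(\theta)+o(1)}.$$

3) The periodization of $\chi_r*\nu_\theta$ is at least $cr^{-d}\nu_\theta(Q)$ on $Q$. By Parseval's formula and (9),
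$$r^{-d}\sum_Q\nu_\theta(Q)^2\le C\sum_{|N|\le1/r}|\Phi_{\nu_\theta}(2\pi N)|^2\le r^{\theta-d-o(1)}.$$
Suppose $\dim_HF<\theta'<\theta$. For every $i_0$, the set $F$ has a cover using at most $2^{i\theta'}$ cubes of each $\mathcal D_i$, $i\ge i_0$. By the Cauchy–Schwarz inequality, the $\nu_\theta$-measure of this cover is at most $\sum_{i\ge i_0}2^{-i(\theta-\theta'-o(1))/2}$, which tends to zero. ∎

Let $h_1$ be the probability density proportional to $\sum_kH_k$. It depends only on $d$ and $\beta$. By part 1), $\|h_1\|_*<\infty$ and $\Phi_{h_1}(t)=o(|t|^{-\beta})$. Hence, for any $h_0\in\mathcal H$ and all small $\eta>0$,

$$h=(1-\eta)h_0+\eta h_1\in\mathcal H . \tag{10}$$

For $h_0=\Lambda_\beta$ we even have $|t|^\beta\Phi_h(t)\to1-\eta$, the form of tail condition used in [1].

**Theorem 2**

1) *Let $h$ be given by (10). For every $\gamma\in(0,d-\beta]$ and every open ball $U$, the set*
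$$\{x\in U:\ R_n(x)=n^{-s/(\kappa+\gamma)+o(1)}\text{ as }n\to\infty\}$$
*is nonempty and has Hausdorff dimension $D(\gamma)$.*

2) *There is a dense $G_\delta$ subset of $\mathcal H$ such that, for every $h$ in it and all $\gamma$ and $U$ as above, $\{x\in U: I(x)=\gamma\}$ is nonempty and has dimension $D(\gamma)$.*

*Proof:* Theorem 1 gives the upper bounds on the dimension. Put $\theta=D(\gamma)$ and choose $j$ such that $E=\lambda_1+z_j+E_\theta$ meets $U$. The corresponding translate $\nu$ of $\nu_\theta$ satisfies $\nu(U)>0$.

The set $\{I>\gamma\}$ is $\nu$-null. Indeed, by Theorem 1 it is empty when $\gamma=d-\beta$, and otherwise it is a countable union of sets of dimension less than $\theta$. Therefore
$$E'=(E\cap U)\setminus\{I>\gamma\}$$
has positive $\nu$-measure. By Lemma 3 it is nonempty and has dimension at least $\theta$. Since $I\le\gamma$ on $E'$, it remains to bound the risk from below there.

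1) Given a small $b$, take $k$ with $r_{k+1}<b\le r_k$, so that $r_k=b^{1+o(1)}$. Since $h\ge cH_k$, Lemma 3 yields

$$\inf_{x\in E}M_b(x)\ge b^{-\gamma+o(1)}. \tag{11}$$

For $0<\gamma'<\gamma$, apply Lemma 2 with $b=n^{-1/(\kappa+\gamma')}$. It gives $R_n(x)\ge cn^{-s/(\kappa+\gamma')}$ for all large $n$ and all $x\in E$. Let $\gamma'\uparrow\gamma$.

2) The sets
$$O_i=\{h\in\mathcal H:\ \|(H_k-h)_+\|_1<r_k^d\ \text{ for some }k\ge i\}$$
are open. They are dense because $(1-\|H_k\|_1)h+H_k\to h$.

Take $h\in\bigcap_iO_i$, a point $x\in E$, and one of the infinitely many $k$ supplied by this definition. On $B(x-\lambda_1,r_k)$ we have $H_k\ge A_k$, with $A_k=r_k^{-\gamma+o(1)}$. The part of this ball where $h<A_k/2$ has volume at most $2r_k^d/A_k$. Hence $M_{r_k}(x)\ge cA_k$. Lemma 2, with $b=r_k$ and $n=\lfloor r_k^{-\kappa-\gamma'}\rfloor$, gives $I(x)\ge\gamma'$ for every $0<\gamma'<\gamma$. ∎

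### C. Explicit Examples

*The jump point itself.* For $h=\Lambda_\beta$ we have $M_b(\lambda_1)\ge cb^{\beta-d}$. Lemma 2 and Theorem 1 give $R_n(\lambda_1)\asymp n^{-s/(\kappa+d-\beta)}$.

*A halo.* Take $d=3$, $q=1$ and $1<\beta<2$. Let $\sigma$ be the uniform law on the unit sphere and put
$$h=\tfrac23\Lambda_\beta+\tfrac13\Lambda_{\beta-1}*\sigma .$$
The function $\Phi_\sigma(t)=\sin|t|/|t|$ is bounded in modulus by $\sqrt2(1+|t|^2)^{-1/2}$, and its derivatives decay at the same order. Hence $h\in\mathcal H$.

Within distance $b$ of the sphere, $h\ge cb^2b^{\beta-4}=cb^{\beta-2}$. On the other hand, $G_b(\lambda_1+\cdot)$ is radial, so on the sphere it equals its $\sigma$-average. By (2), this average is at most
$$C\int_{|t|\le2/b}(1+|t|)^{-\beta-1}dt\le Cb^{\beta-2}.$$
Lemmas 1 and 2 give $R_n(x)\asymp n^{-s/(\kappa+2-\beta)}$ whenever $|x-\lambda_1|=1$. This set has the largest possible dimension, since $D(2-\beta)=2$.

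*Well approximable points.* Take $d=1$. Let $\Delta_j=2^{o(j)}$ be the largest number of divisors of a positive integer at most $2^j$, and put

$$\tilde S_j(y)=\frac1{j^3\Delta_j}\sum_{m\le2^j}\min\Big(\frac1{m^2},\frac{2^{-j\beta}}m\Big)\sum_{a\in\mathbb Z}\chi_{2^{-j}}\Big(y-\frac am\Big).$$

Only the divisors $m$ of $N$ contribute to the $N$-th Fourier coefficient. That coefficient is therefore $O(j^{-2})$ for $N=0$, and at most $j^{-3}2^{-j\beta}1_{\{|N|\le2^j\}}$ in modulus otherwise. By (8), we may replace $h_1$ in (10) by the density proportional to $\chi\sum_j\tilde S_j$.

Suppose that $|x-\lambda_1-a/m|\le m^{-\tau}$ has a solution $a$ for infinitely many $m$, where $\tau>2$. For $b=2^{-j}\asymp m^{-\tau}$, we get $M_b(x)\ge b^{-1+o(1)}\min(b^{2/\tau},b^{\beta+1/\tau})$. Lemma 2 then gives

$$I(x)\ge\min\{1-2/\tau,\ 1-\beta-1/\tau\}.$$

In particular, $I(x)$ takes its maximal value $1-\beta$ whenever $x-\lambda_1$ is a Liouville number.

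## IV. THE INTEGRATED RISK

For an open ball $U$ and $1\le p<\infty$, let

$$R_{n,p}=\inf_{\hat f}\sup_{\mu\in\mathcal M}\Big(E\int_U|\hat f-f|^p\Big)^{1/p},$$

$$e(p)=\min\Big\{\frac s{2s+2\beta+d},\ \ \frac{s+(d-2\beta)/p}{2s+2d},\ \ \frac{s+d/p}{2s+\beta+2d}\Big\},$$

where the middle term is omitted if $\beta\ge d/2$. For $\beta<d/2$ the regime changes at $p=\kappa/s$ and at $p=(4s+2\beta+3d)/s$. For $\beta\ge d/2$ it changes only at $p=d\kappa/(s(d-\beta))$.

**Theorem 3**

1) *Under a), $R_{n,p}\le n^{-e(p)+o(1)}$.*
2) *For the error laws of Theorem 2, part 1), $R_{n,p}=n^{-e(p)+o(1)}$ for every $p$ and every $U$, including balls far from all the jump points.*

*Proof:* 1) For large $n$, let $b(x)$ be the smallest dyadic $b$ satisfying (3). By (2) it exists and is at most $Cn^{-1/(\kappa+d-\beta)}$. For $b=b(x)/2$, either $nb^\kappa<2$ or $G_b(x)>nb^\kappa/2$. Lemma 1, applied to the estimator $\hat f_{b(x)}(x)$, gives

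$$R_{n,p}^p\le Cn^{-sp/\kappa}+C\sum_bb^{sp}\,\mathrm{vol}\{G_b>b^{-\gamma}/2\}.$$

The sum is over the $O(\log n)$ dyadic numbers $b=n^{-1/(\kappa+\gamma)}$ with $0\le\gamma\le d-\beta+o(1)$.

If $\beta<d/2$, then (2) gives $\|G_b\|_1\le C$ and $\|G_b\|_2^2\le Cb^{2\beta-d}$. If $\beta\ge d/2$, then (2) and the Hausdorff–Young inequality give $\|G_b\|_{d/(d-\beta)}\le C\log(2/b)$. By Markov's inequality the volume is at most $n^{o(1)}b^{\zeta(\gamma)}$, where respectively

$$\zeta(\gamma)=\max(\gamma,\ 2\gamma+2\beta-d)\qquad\text{or}\qquad\zeta(\gamma)=\frac{d\gamma}{d-\beta}.$$

The ratio $(sp+\zeta(\gamma))/(\kappa+\gamma)$ is monotone on each interval where $\zeta$ is affine. Its minimum on $[0,d-\beta]$ is thus reached at $0$, at $d-\beta$, or at $d-2\beta$ when this is positive. That minimum is $p\,e(p)$.

2) Let $(\gamma,\theta)$ be $(0,d)$, $(d-\beta,0)$ or, if $\beta<d/2$, $(d-2\beta,2\beta)$. Put $b=n^{-1/(\kappa+\gamma)}$.

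There are at least $b^{-\theta+o(1)}$ disjoint balls $B(x_i,b)\subset U$ with $\min_iM_b(x_i)\ge b^{-\gamma+o(1)}$. This is clear for $\gamma=0$. Otherwise $\theta=D(\gamma)$, and we take $E$ and $\nu$ as in Theorem 2 for a smaller concentric ball $U'$. Since $\nu(U')>0$, part 3) of Lemma 3 and the Cauchy–Schwarz inequality show that $E\cap U'$ meets at least $b^{-\theta+o(1)}$ grid cubes of side $b$. We choose separated points $x_i\in E\cap U'$ in a fixed proportion of these cubes and use (11).

Fix $\delta>0$. With $g$ from Lemma 2 and independent uniform signs $\omega_i$, put

$$u_\omega=b^\delta\sum_i\omega_i\,g(\cdot-x_i).$$

The translates of $g$ overlap, so we must show that $u_\omega$ is admissible for most $\omega$. Apply Sobolev's inequality

$$|v(z)|^2\le Cb^{-d}\sum_{|\alpha'|\le d}b^{2|\alpha'|}\int_{B(z,b)}|\partial^{\alpha'}v|^2$$

to $v=\partial^\alpha g$ at the points $z=y-x_i$. These balls are disjoint, and on them $1+|\cdot|\asymp1+|y|$. The second bound in (4) therefore gives

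$$\sum_i|\partial^\alpha g(y-x_i)|^2\le Cb^{2(s-|\alpha|)}(1+|y|)^{-2d-2}.$$

Take $P>\max(2d,d/\delta)$. By Khintchine's inequality,
$$E_\omega|\partial^\alpha u_\omega(y)|^P\le Cb^{P(s+\delta-|\alpha|)}(1+|y|)^{-P(d+1)}.$$
On a cube $Q$ of side $b$, we have $\sup_Q|v|^P\le Cb^{-d}\int_Q(|v|^P+b^P|\nabla v|^P)$. Summing over a grid of such cubes, we obtain

$$E_\omega\sup_y\Big[(1+|y|)^{d+1/2}\,b^{|\alpha|-s}\,|\partial^\alpha u_\omega(y)|\Big]^P\le Cb^{P\delta-d}\int(1+|y|)^{-P/2}dy\longrightarrow0 .$$

Using this for $|\alpha|\le\lceil s\rceil$, we see that for large $n$ the function $u_\omega$ is admissible with probability at least $3/4$.

Consequently, for each $i$, with probability at least $1/2$ both $\omega$ and the vector obtained by flipping $\omega_i$ give admissible functions. For such a pair, (5) is at most $b^{2\delta+\kappa+\gamma-o(1)}=o(1/n)$. By (4) and $g(0)\ge cb^s$, we have $g\ge cb^s$ on a ball of radius $cb$ around $0$. Hence (6) bounds the sum of the two $p$-th power risks on $B(x_i,b)$ from below by $cb^{(s+\delta)p+d}$.

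Average over the admissible $\omega$ and sum over the disjoint balls. This gives

$$R_{n,p}^p\ge b^{(s+\delta)p+d-\theta+o(1)}.$$

Let $\delta\downarrow0$. The choices of $(\gamma,\theta)$ give the terms of $e(p)$. ∎

## V. CONCLUSION

For errors with $|\Phi_h(t)|\asymp(1+|t|)^{-\beta}$, known jump points cost at most a logarithm when $\beta\ge d$. When $\beta<d$ they can cost a power of $n$ at distant points, and $D(\gamma)$ is exactly the largest dimension of the set where the loss index reaches $\gamma$. All our lower bounds compare measures with the same discrete part, so the loss does not come from estimating the amplitudes.

Theorems 2 and 3 determine exponents and leave the factors $n^{o(1)}$ open. We also do not know whether the Diophantine lower bound of Section III.C, when positive, is an equality at every point of irrationality exponent $\tau$.
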